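# Estimating the Maximum of a Binary Multilinear Form within $n^{(d-1)/3+\epsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a multilinear form of fixed order $d$ over $d$ vectors in $\{1,-1\}^n$. He, Li and Zhang obtained the approximation ratio $\Omega(n^{-(d-2)/2})$, and later work gained logarithmic factors. We prove that, for every $\epsilon>0$, a sum-of-squares relaxation of constant degree exceeds the optimal value by a factor of at most $O(n^{(d-1)/3+\epsilon})$. The optimal value can therefore be estimated within this factor in deterministic polynomial time, which improves the exponent for every $d\ge5$. A solution attaining the same ratio is found in randomized time $\exp(O(n^\delta))$, for any fixed $\delta>0$; we do not find one in polynomial time. We also treat square-free forms of odd degree, multilinear forms in binary and spherical variables, and the range and relative approximation of inhomogeneous polynomials.

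**Keywords:** multilinear form; binary optimization; sum-of-squares relaxation; approximation ratio.

**Mathematics Subject Classification:** 90C10, 90C22, 90C59, 15A69.

## 1 Introduction

The basic model of this paper is

$$(T)\qquad \max\{F(x^1,\dots,x^d): x^k\in\{1,-1\}^{n_k},\ k=1,\dots,d\},$$

where $F$ is a real multilinear form, $d$ is fixed, and $n_1\le\dots\le n_d=n$. Up to constant factors, it captures the cut-norm of a tensor, the range of a polynomial on the discrete cube and, for odd $d$, the advantage over a random assignment in Max-$d$-XOR.

For $d=2$, Alon and Naor [1] gave a constant ratio. For general $d$, He, Li and Zhang [8, Theorem 3.1] obtained $\Omega((n_1\cdots n_{d-2})^{-1/2})$, and derived their bounds for binary polynomials from it. Khot and Naor [12] for $d=3$, and He, Jiang, Li and Zhang [7] for all $d$, achieved $\Omega(\prod_{k\le d-2}\sqrt{\ln n_k/n_k})$. Hsieh, Kothari, Pesenti and Trevisan [10] made the cubic result deterministic and certifiable, with ratio $\Omega(\sqrt{k/n})$ in time $2^{O(k)}n^{O(1)}$. They also bounded the sum-of-squares gap for general $d$ by $O(n^{(d-2)/2})$. The same exponent appears in the bounds of [3, 11] over the sphere. For the more structured $2\to q$ norm, Hopkins and Tiegel [9] obtained polynomial improvements using Frobenius norms of contracted tensors.

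We show that the optimal value of $(T)$ can be estimated with exponent $(d-1)/3+\epsilon$, with no assumption on $F$. For equal dimensions the exponents compare as follows.

| $d$ | 5 | 7 | 10 | general |
|---|---|---|---|---|
| [7, 8, 10] | $3/2$ | $5/2$ | $4$ | $(d-2)/2$ |
| This paper, up to $\epsilon$ | $4/3$ | $2$ | $3$ | $(d-1)/3$ |

The result has three limitations. Our polynomial-time algorithm returns a value and an upper bound, whereas those of [7, 8] return a solution; we need subexponential time for a solution. For $d=3,4$ we obtain no improvement on $(T)$. Finally, the degree of the relaxation depends only on $d$ and $\epsilon$, but it comes from a compactness argument and is not explicit.

One tool, Lemma A.3, is a version for real positive semidefinite matrices of the multiplicativity of injective norms on conjugate pairs established in [5]. We claim no novelty for it and include a proof for completeness. Other borrowed ideas are credited where they are used.

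Section 2 fixes the models. Section 3 states the results and explains the method, and Section 4 gives two applications. The proofs are in Appendix A.

## 2 Notations and Model Descriptions

For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm. Projectors are orthogonal. We write $\mathbb B^n=\{1,-1\}^n$, and $\mathbb S^m$ for the unit sphere of $\mathbb R^m$.

### 2.1 Model Descriptions

Besides $(T)$, we consider three models from [8]:

$$
\begin{array}{ll}
(H)&\max\{f(x):x\in\mathbb B^n\},\\
(P)&\max\{p(x):x\in\mathbb B^n\},\\
(T)'&\max\{F(x^1,\dots,x^d,y^1,\dots,y^{d'}):x^k\in\mathbb B^{n_k},\ y^\ell\in\mathbb S^{m_\ell}\}.
\end{array}
$$

Here $f$ is homogeneous of degree $d$, $p$ has degree at most $d$, and $F$ is multilinear. A polynomial is *square-free* if it has degree at most one in each variable. The largest dimension in a model is always $n$. The maximum and minimum of its objective are $v_{\max}$ and $v_{\min}$.

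### 2.2 The Relaxation

A *pseudo-expectation* of even degree $D$ is a linear functional $\tilde{\mathsf E}$ on polynomials of degree at most $D$ that maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of $(x_i^k)^2-1$ and $\|y^\ell\|^2-1$; see [2]. It satisfies the Cauchy–Schwarz inequality and maps every monomial into $[-1,1]$.

Let $v_D$ be the maximum of $\tilde{\mathsf E}F$ over these functionals. Then $v_D\ge v_{\max}$. For fixed $D$, semidefinite programming finds a pseudo-expectation with $\tilde{\mathsf E}F\ge v_D/2$ in polynomial time.

### 2.3 Approximation Ratios

**Definition 1** *An algorithm estimates a quantity $v\ge0$ with ratio $\tau$ if it returns a number in $[\tau v,v]$.*

**Definition 2** *A feasible solution has approximation ratio $\tau$ if its value is at least $\tau v_{\max}$. It has relative approximation ratio $\tau$ if its value is at least $v_{\min}+\tau(v_{\max}-v_{\min})$.*

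Implicit constants may depend on the degrees and on the fixed parameters $\epsilon,\delta>0$. Randomized algorithms succeed with probability at least $1/2$. Their running times count arithmetic operations, with spectral decompositions taken to be exact and of polynomial cost.

## 3 Bounds on the Approximation Ratios

### 3.1 Homogeneous Polynomials in Binary Variables

**Theorem 3.1** *For every $d\ge2$ and $\epsilon>0$ there are constants $D$ and $C$ such that every instance of $(T)$ satisfies*

$$v_{\max}(T)\le v_D\le C\,(n_1\cdots n_{d-1})^{1/3}\,n^{\epsilon}\,v_{\max}(T).$$

*Hence $v_{\max}(T)$ can be estimated in deterministic polynomial time with ratio*

$$\tau_T=\Omega\big((n_1\cdots n_{d-1})^{-1/3}n^{-\epsilon}\big).$$

**Theorem 3.2** *For fixed $d\ge2$ and $\epsilon,\delta>0$, a solution of $(T)$ with approximation ratio $\Omega((n_1\cdots n_{d-1})^{-1/3}n^{-\epsilon})$ can be found in randomized time $\exp(O(n^\delta))$.*

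For $d\ge3$, no fixed degree $D$ gives an exponent below $(d-2)/4$. Indeed, for small $\epsilon$, a random $d$-XOR system with $m=n^{d/2-2\epsilon}$ equations is satisfied by a degree-$D$ pseudo-expectation with high probability [6, 15]. Its multilinear form has maximum $O(\sqrt{mn})$, by Hoeffding's inequality.

The proof replaces the first $d-1$ blocks, one at a time, by $x^k=L_k\xi^k$, where the rows of $L_k$ have norm at most one. Let $S$ be the sum of the norms of the slices of the current tensor along its last block. Random signs give a solution of value about $S$.

We follow the relaxation through these substitutions with a quantity $\omega(h)$, which bounds the Frobenius norms of the moments of a polynomial vector $h$. An inverse theorem (Lemma A.9) gives a projector $\Pi$ for which $\|\Pi h\|^2$, measured by high moments, is about $\omega(h)^2\sqrt{\operatorname{rank}\Pi}$.

Applied to a rescaled gradient $h$, this offers two choices for each block. Keeping $h$ is cheap when $\omega(h)$ is small. Passing to $\Pi h$ is cheap when $\omega(h)$ is large, and gives a smaller bound on $S$. Once $S^{2/3}$ is included in the accounting, the two costs have product at most about $n_k^{2/3}$, so one of them is at most about $n_k^{1/3}$.

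**Theorem 3.3** *Let $d\ge3$ be odd and $f$ square-free. Then $v_{\max}(H)$ can be estimated with ratio $\Omega(n^{-(d-1)/3-\epsilon})$ in deterministic polynomial time. A solution with an approximation ratio of this order can be found in randomized time $\exp(O(n^\delta))$.*

### 3.2 Homogeneous Polynomials in Mixed Variables

**Theorem 3.4** *Let $d\ge1$ and $d+d'\ge2$, and put*

$$\Gamma=(n_1\cdots n_{d-1})^{1/3}(m_1\cdots m_{d'})^{1/4}.$$

*For every $\epsilon>0$ there is a constant $D$ such that $v_D=O(\Gamma n^\epsilon)\,v_{\max}$ for all instances of $(T)'$. Hence $v_{\max}$ can be estimated with ratio $\Omega(\Gamma^{-1}n^{-\epsilon})$ in deterministic polynomial time. A solution with an approximation ratio of this order can be found in randomized time $\exp(O(n^\delta))$.*

For equal dimensions and small $\epsilon$, the exponent is below the value $(d+d'-2)/2$ of [8, Theorem 3.8] whenever $2d+3d'>8$.

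### 3.3 Inhomogeneous Polynomials in Binary Variables

**Theorem 3.5** *For $d\ge2$, the range $v_{\max}(P)-v_{\min}(P)$ can be estimated with ratio $\Omega(n^{-(d-1)/3-\epsilon})$ in deterministic polynomial time. A solution of $(P)$ with a relative approximation ratio of this order can be found in randomized time $\exp(O(n^\delta))$.*

## 4 Examples of Application

### 4.1 The Tensor Cut-Norm Problem

The cut-norm $\|F\|_C$ is the largest absolute sum of the entries of $F$ over a product of index sets. By [8, Proposition 4.1], $\|F\|_C\le v_{\max}(T)\le2^d\|F\|_C$. Theorem 3.1 therefore estimates it with ratio $\Omega(\tau_T)$ in polynomial time.

### 4.2 Linear Equations Modulo Two

Consider equations $\prod_{i\in e}x_i=b_e$ with weights $w_e\ge0$, each involving exactly $d$ distinct variables. The satisfied weight exceeds half of the total weight by the square-free form $\frac12\sum_e w_eb_e\prod_{i\in e}x_i$. For odd $d\ge3$, Theorem 3.3 estimates the maximum of this advantage within $O(n^{(d-1)/3+\epsilon})$ in polynomial time, whatever the number of equations.

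## References

[1] N. Alon and A. Naor, *Approximating the Cut-Norm via Grothendieck's Inequality*, SIAM Journal on Computing, 35, 787–803, 2006.

[2] B. Barak, J. Kelner, and D. Steurer, *Rounding Sum-of-Squares Relaxations*, STOC, 2014.

[3] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, *Weak Decoupling, Polynomial Folds, and Approximate Optimization over the Sphere*, FOCS, 2017.

[4] D. Conlon and J. Lee, *Finite Reflection Groups and Graph Norms*, Advances in Mathematics, 315, 130–165, 2017.

[5] *Exact Multiplicativity under Conjugate Pairing: QMA(k) Parallel Repetition, Channel Norms, and Entanglement*, arXiv:2612.47141.

[6] D. Grigoriev, *Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity*, Theoretical Computer Science, 259, 613–622, 2001.

[7] S. He, B. Jiang, Z. Li, and S. Zhang, *Probability Bounds for Polynomial Functions in Random Variables*, Mathematics of Operations Research, 39, 889–907, 2014.

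[8] S. He, Z. Li, and S. Zhang, *Approximation Algorithms for Discrete Polynomial Optimization*, version of August 19, 2010.

[9] S.B. Hopkins and S. Tiegel, *Algorithms with Polynomially-Improved Approximation Factors for the $2\to q$ Norm, and Applications*, arXiv:2605.25303.

[10] J.-T. Hsieh, P.K. Kothari, L. Pesenti, and L. Trevisan, *New SDP Roundings and Certifiable Approximation for Cubic Optimization*, arXiv:2310.00393.

[11] F.G. Jeronimo, P. Wu, and H. Xu, *An Argmax Principle for Sum-of-Squares Relaxations on the Sphere*, arXiv:2608.02594.

[12] S. Khot and A. Naor, *Linear Equations Modulo 2 and the $L_1$ Diameter of Convex Bodies*, FOCS, 318–328, 2007.

[13] D.R. Lewis, *Finite Dimensional Subspaces of $L_p$*, Studia Mathematica, 63, 207–212, 1978.

[14] E.H. Lieb, *Two Theorems on the Hubbard Model*, Physical Review Letters, 62, 1201–1204, 1989.

[15] G. Schoenebeck, *Linear Level Lasserre Lower Bounds for Certain k-CSPs*, FOCS, 2008.

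## A Proofs of the Theorems

We treat $(T)$ as the case $d'=0$ of $(T)'$. Put $r=d+d'-1$ and rename the blocks $z^1,\dots,z^{r+1}$, with the spherical blocks first and $x^d$ last.

The *Gram matrix* of a tensor in mode $t$ is $\Sigma=AA^{\mathrm T}$, where $A$ is the flattening whose rows are indexed by that mode. Substituting $L\xi$ in that mode gives a tensor of squared norm $\operatorname{tr}(L^{\mathrm T}\Sigma L)$.

For an $m\times m$ matrix $\Sigma\succeq0$, order an orthonormal eigenbasis by decreasing eigenvalue. The *dyadic projectors* of $\Sigma$ project onto the spans of the eigenvectors with indices in $[2^i,2^{i+1})$, for $i\ge0$. There are at most $\log_2(2m)$ of them. On the range of one with rank $\rho$, every eigenvalue of $\Sigma$ is at most

$$\min\{\operatorname{tr}\Sigma/\rho,\ \|\Sigma\|/\sqrt\rho\}.\tag{1}$$

### A.1 Four Lemmas on Matrices and Tensors

Call a tuple of square matrices $(L_1,\dots,L_r)$ *admissible* if $\|L_t\|\le1$ for spherical blocks, and every row of $L_t$ has norm at most one for binary blocks. It defines the tensor

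$$G(\xi^1,\dots,\xi^r,x)=F(L_1\xi^1,\dots,L_r\xi^r,x).$$

Let $G_i$ be the slices along the last mode, and put $S(G)=\sum_i\|G_i\|$.

**Lemma A.1** *From an admissible tuple, one can find in randomized polynomial time a feasible solution of value $\Omega((\ln 2n)^{-r/2})\,S(G)$.*

*Proof.* Draw independent uniform sign vectors $\xi^t$, and let $Y=\sum_i|G_i(\xi^1,\dots,\xi^r)|$. The $i$-th summand has second moment $\|G_i\|^2$ and fourth moment at most $3^r\|G_i\|^4$. Hence $\mathsf EY\ge3^{-r/2}S(G)$ and $\mathsf EY^2\le S(G)^2$. By the Paley–Zygmund inequality, $Y\ge3^{-r/2}S(G)/2$ with probability at least $3^{-r}/4$.

For a large constant $C$, the inequalities of Hoeffding and Markov put every $L_t\xi^t/(C\sqrt{\ln2n})$ in the convex hull of its feasible set, except with probability $3^{-r}/8$. Choose $x_i$ to be the sign of $G_i(\xi^1,\dots,\xi^r)$. By multilinearity, the other blocks can then be moved to feasible points without loss. Repeat a constant number of times. □

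The next lemma is a regularized form of Lewis's change of density [13].

**Lemma A.2** *Let $\Sigma\succeq0$ be an $m\times m$ matrix of trace one. Put $J=\lceil\log_2m\rceil$ and $\rho_l=2^l$. One can compute in polynomial time a diagonal $\Delta\succ0$ with $\operatorname{tr}\Delta\le J+1$, and matrices $A_l,Z_l$ for $0\le l\le J$, such that $\sum_lA_lZ_l=I$, all rows of $A_l$ have norm at most one, and*

$$Z_l^{\mathrm T}Z_l\preceq2\rho_l\Delta,\qquad A_l^{\mathrm T}\Sigma A_l\preceq\frac m{\rho_l^2}I,\qquad\operatorname{tr}(A_l^{\mathrm T}\Sigma A_l)\le\frac m{\rho_l}.$$

*Proof.* For diagonal $\Delta\succeq I/m$, put $\bar\Sigma=\Delta^{-1/2}\Sigma\Delta^{-1/2}$, so that $\operatorname{tr}\bar\Sigma\le m$. Define

$$Y_l=I-(I+\rho_l\bar\Sigma/m)^{-1}\quad(0\le l<J),\qquad
\Psi=\operatorname{tr}\Delta+\sum_{l<J}\rho_l^{-1}\ln\det(I+\rho_l\bar\Sigma/m).$$

Start from $\Delta=I/m$, where $\Psi\le J+1$. While $(Y_l)_{ii}>2\rho_l\Delta_{ii}$ for some $i$ and $l$, double $\Delta_{ii}$. By the rank-one update formula, this multiplies the determinant with index $l'$ by $1-(Y_{l'})_{ii}/2$, for every $l'$. So $\Psi$ decreases. Thus $\operatorname{tr}\Delta\le J+1$ throughout, and there are $O(m\ln2m)$ doublings.

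Set $Y_{-1}=0$, $Y_J=I$ and $H_l=Y_l-Y_{l-1}$. These matrices commute with $\bar\Sigma$, and $0\preceq H_l\preceq Y_l\preceq I$. Also $(H_l)_{ii}\le2\rho_l\Delta_{ii}$, including for $l=J$, since $\rho_J\ge m$. Take

$$A_l=(2\rho_l)^{-1/2}\Delta^{-1/2}H_l^{1/2},\qquad Z_l=(2\rho_l)^{1/2}H_l^{1/2}\Delta^{1/2}.$$

The claims on the sum, the rows and $Z_l$ are immediate. Moreover, $A_l^{\mathrm T}\Sigma A_l=\bar\Sigma H_l/(2\rho_l)$, which gives the trace bound. The remaining bound follows from $\bar\Sigma\preceq mI$ when $l=0$, and from $\bar\Sigma H_l\preceq\bar\Sigma(I-Y_{l-1})\preceq(2m/\rho_l)I$ when $l\ge1$. □

For $W\succeq0$ on a product of $j$ Euclidean spaces, define

$$\mu(W)=\max\{\langle W,B_1\otimes\dots\otimes B_j\rangle:B_t\succeq0,\ \|B_t\|\le1\}.$$

In a tensor power, the copies of each factor are grouped together, so there are still $j$ factors. The following lemma is the variant of [5] mentioned in the introduction. The proof combines Lieb's reflection argument [14] with Cauchy–Schwarz along the generators of a reflection group, as in [4].

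**Lemma A.3** *For every $k\ge1$, $\mu(W^{\otimes k})\le(2^j\mu(W))^k$.*

*Proof.* We use the identity

$$\langle H,UU^{\mathrm T}\rangle+\langle H,VV^{\mathrm T}\rangle-2\langle H,UV^{\mathrm T}\rangle=\operatorname{tr}\big((U-V)^{\mathrm T}H(U-V)\big)\tag{2}$$

for symmetric $H$. Maximize $\Lambda(X)=\langle W^{\otimes k},X_1\otimes\dots\otimes X_j\rangle$ over all real $X_t$ with $\|X_t\|\le1$. Each $X_t$ has $k$ pairs of indices $(a_1,b_1),\dots,(a_k,b_k)$. Consider $k$ square flattenings:

- Flattening $0$ has rows $(a_l)_l$ and columns $(b_l)_l$.
- For $1\le i<k$, flattening $i$ has rows $(a_i,b_i,(a_l)_{l\ne i,i+1})$ and columns $(b_{i+1},a_{i+1},(b_l)_{l\ne i,i+1})$.

The coefficient matrix of $\Lambda$ is $W^{\otimes k}$ in flattening $0$, and $\operatorname{vec}(W)\operatorname{vec}(W)^{\mathrm T}\otimes W^{\otimes(k-2)}$ in the others. All of these are positive semidefinite.

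For each $t$, choose a finite set of Hermitian positive definite matrices on the $t$-th space that spans all complex matrices and is closed under entrywise conjugation. Let $Q_t$ be the sum of $M^{\otimes k}$ over this set. Then $Q_t$ is real. Its flattenings are $\sum M^{\otimes k}$ and $\sum\operatorname{vec}(M)\operatorname{vec}(M)^*\otimes M^{\otimes(k-2)}$, which are positive definite.

Among the maximizers of $\Lambda$, choose one that maximizes $\sum_t\langle Q_t,X_t\rangle$. Fix a flattening. By singular value decomposition, write $X_t=U_tV_t^{\mathrm T}$, where $X_t'=U_tU_t^{\mathrm T}$ and $X_t''=V_tV_t^{\mathrm T}$ have the same norm as $X_t$. Identity (2), with $U=\bigotimes_t U_t$ and $V=\bigotimes_t V_t$, shows that $X'$ and $X''$ are maximizers too. Therefore

$$\sum_t\langle Q_t,X_t'+X_t''-2X_t\rangle\le0.$$

By (2) and positive definiteness, $U_t=V_t$. So $X_t$ is a symmetric matrix in every flattening. Composing the transposes of flattenings $0$ and $i$ exchanges the pairs $(a_i,b_i)$ and $(a_{i+1},b_{i+1})$. Hence $X_t$ is invariant under all permutations of its pairs.

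A symmetric tensor $X\in(\mathbb C^p)^{\otimes k}$ equals $\binom{k+p-1}{k}\int((w^{\otimes k})^*X)\,w^{\otimes k}\,dw$, where $w$ is uniform on the complex unit sphere. Consequently

$$\mu(W^{\otimes k})\le(k+1)^c\max|\operatorname{tr}(W(w_1\otimes\dots\otimes w_j))|^k.$$

Here $c$ is independent of $k$, and the maximum is over complex matrices of norm one. By singular value decomposition and Cauchy–Schwarz, it is attained at Hermitian $w_t\succeq0$. Since $w_t\preceq2\operatorname{Re}w_t$, the trace is at most $2^j\mu(W)$. Finally, apply this bound with $kl$ in place of $k$, use $\mu(W^{\otimes k})^l\le\mu(W^{\otimes kl})$, and let $l\to\infty$. □

**Lemma A.4** *Let $X\in(\mathbb R^p)^{\otimes j}$ have maximum $\sigma$ over unit vectors, let $\kappa\ge1$ be an integer, and put $c=(8\log_2(2p))^{-1/2}$. In time $(p2^\kappa)^{O(j)}$ one can list tuples of unit vectors such that, for some listed tuple and some $b\in\{0,\dots,j\}$,*

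$$|X(w_1,\dots,w_j)|\ge c^jp^{-b/2}\sigma\qquad\text{and}\qquad c^j\kappa^{b/2}\sigma\le\|X\|.$$

*Proof.* Fix the arguments one at a time. At each step, take the dyadic projectors of the Gram matrix of the remaining tensor in its first mode. For a projector of rank $\rho$, split its eigenvectors into $\lceil\rho/\kappa\rceil$ groups of size at most $\kappa$. In the span of each group, branch over a net of $2^{O(\kappa)}$ unit vectors, such that every unit vector of the span has inner product at least $1/2$ with a net point.

Assume $\sigma>0$. Keep the unfixed arguments at an optimal tuple, and follow the branch with the largest value. Some dyadic projector contains a fraction at least $1/\log_2(2p)$ of the squared norm of the gradient. Let $\rho$ be its rank, and restrict attention to the branches belonging to it.

If $\rho\le\kappa$, the value is multiplied by at least $c$, and the norm of the remaining tensor does not increase. If $\rho>\kappa$, the value is multiplied by at least $c\sqrt{\kappa/\rho}$, and by (1) the norm is multiplied by at most $\rho^{-1/2}$.

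Let $b$ count the steps of the second kind. The first inequality follows at once. For the second, note that the ratio of value to norm starts at $\sigma/\|X\|$ and ends at one. □

### A.2 A List of Substitutions

Fix $\delta>0$ and a pseudo-expectation of degree $D$. For a vector $u$ of $m\le n$ polynomials, each of degree at most $q_0=2^r(r+1)$, write

$$M_j(u)=\tilde{\mathsf E}\,(uu^{\mathrm T})^{\otimes j}.$$

We define a family $\mathcal P(u)$ of projectors. For each $j\le D/(2q_0)$, regard $M_j(u)$ as a $j$-linear form on $\mathbb R^{m\times m}$, and apply Lemma A.4 with $\kappa=\lceil n^\delta\rceil$. Split the symmetric part of each listed matrix into its positive and negative parts, $B^+-B^-$. The family $\mathcal P(u)$ consists of the dyadic projectors of all these $B^\pm$.

The following branching procedure chooses matrices $L_t$ and polynomial vectors $v_t$ for $t=1,\dots,r$. Let $G^t$ be $F$ after the first $t$ substitutions. At step $t$, define the polynomial vector $g$ by

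$$\langle\xi,g\rangle=G^{t-1}(v_1,\dots,v_{t-1},\xi,z^{t+1},\dots,z^{r+1}).$$

*Spherical block.* Branch over $\Pi\in\mathcal P(g)$, with $L_t=\Pi/\sqrt{\operatorname{rank}\Pi}$ and $v_t=\Pi g$.

*Binary block.* Stop the branch if $G^{t-1}=0$. Otherwise let $\Sigma_i$ be the Gram matrix of the slice $G_i^{t-1}$ in mode $t$. Apply Lemma A.2 to

$$\Sigma=\frac1{S(G^{t-1})}\sum_{i:\,G_i^{t-1}\ne0}\frac{\Sigma_i}{\|G_i^{t-1}\|}.$$

Branch over $l$, put $h=A_l^{\mathrm T}g$, and branch over the following choices:

- **(a)** $L_t=A_l$ and $v_t=h$;
- **(b)** $L_t=A_l\Pi$ and $v_t=\Pi h$, for $\Pi\in\mathcal P(h)$.

In either case, Cauchy–Schwarz gives

$$S(G^t)\le S(G^{t-1})\sqrt{\operatorname{tr}(L_t^{\mathrm T}\Sigma L_t)}.\tag{3}$$

The total degree at most doubles at each step, so all degrees are at most $q_0$.

List the tuples $(L_1,\dots,L_t,I,\dots,I)$ with $d'\le t\le r$ from all branches. Add the *trivial tuple*, which has $I/\sqrt{m_\ell}$ on spherical blocks and $I$ on binary blocks. All listed tuples are admissible. For fixed $D$, the list is computed in time $\exp(O(n^\delta))$. Let $S^*$ be the largest value of $S$ on it.

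**Proposition A.5** *There are $D$ and $C$, depending only on $d,d',\epsilon,\delta$, such that $\tilde{\mathsf E}F\le C\,\Gamma n^\epsilon S^*$ for every instance and every pseudo-expectation of degree $D$.*

The next three subsections prove this proposition.

### A.3 Passing to Exponents

Consider a sequence of instances and pseudo-expectations, indexed by $\nu$, along which $n\to\infty$ and $D\to\infty$. Fix a nonprincipal ultrafilter on the indices.

From now on, numbers, tensors, projectors and polynomial vectors are sequences in $\nu$, with dimensions and coefficients bounded by $n^{O(1)}$. Degrees, tensor orders, tensor powers and the parameters $\theta,\gamma,\eta$ do not depend on $\nu$. Thus every pseudo-expectation below is defined for all large $\nu$. Suprema over projectors or indices are taken over sequences of them.

For $a\ge0$, let $[a]$ be the limit of $a^{1/\ln n}$ along the ultrafilter. This operation is monotone and multiplicative. We have $[n]=e$, while positive constants and powers of $\ln n$ have value one. For a polynomial $q$ and a polynomial vector $u$, put

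$$|q|_*=\sup_{s=1,2,4,\dots}[\tilde{\mathsf E}q^{2s}]^{1/(2s)},\qquad|u|_*=|\langle u,u\rangle|_*^{1/2}.$$

These quantities are finite and obey three rules.

**(R1)** $[\,|\tilde{\mathsf E}q|\,]\le|q|_*$, $\ |pq|_*\le|p|_*|q|_*$, and $|q^k|_*=|q|_*^k$.

Cauchy–Schwarz gives the first two claims. It also shows that the terms in the supremum are nondecreasing, whence $|q^2|_*=|q|_*^2$. For $k<2^i$ we then have $|q|_*^{2^i}\le|q^k|_*|q|_*^{2^i-k}$, which gives the third claim.

**(R2)** If $p$ and $q-p$ are sums of squares, then $|p|_*\le|q|_*$.

Indeed, $q^{2s}-p^{2s}$ is a sum of squares. In particular, $|\langle u,v\rangle|_*\le|u|_*|v|_*$, and $|Au|_*\le|Bu|_*$ whenever $A^{\mathrm T}A\preceq B^{\mathrm T}B$.

**(R3)** For a sum of $N=O(\ln n)$ polynomials, $|\sum_iq_i|_*\le\sup_i|q_i|_*$.

Repeated squaring shows that $N^{2s-1}\sum_iq_i^{2s}-(\sum_iq_i)^{2s}$ is a sum of squares. For fixed $s$, choose for each $\nu$ the index maximizing $\tilde{\mathsf E}q_i^{2s}$.

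For $0\le\theta\le1/2$, define

$$\omega_\theta(u)=\sup_{k\ge1,\ P}\Big(|Pu^{\otimes k}|_*\,[\operatorname{rank}P]^{-\theta/2}\Big)^{1/k},\qquad\omega(u)=\omega_{1/2}(u),$$

where $P$ ranges over nonzero projectors. For every projector $P$ and every linear contraction $A$,

$$\omega_\theta(u)\le|u|_*,\qquad|Pu|_*\le[\operatorname{rank}P]^{\theta/2}\omega_\theta(u),\qquad\omega_\theta(Au^{\otimes k})\le\omega_\theta(u)^k.\tag{4}$$

For the last inequality, use (R2) to compare $QA^{\otimes l}$ with the projector onto its row space, whose rank is at most that of the projector $Q$.

**Lemma A.6** *For any polynomial vector $u$, we have $[\|M_j(u)\|]\le\omega(u)^{2j}$. For any tensor $G$,*

$$|G(u_0,\dots,u_j)|_*\le[\|G\|]\prod_{t=0}^j\omega(u_t).$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $M_j(u)$. Choose $R$ maximizing $R\lambda_R^2$, and let $P$ project onto the first $R$ eigenvectors. Summing the harmonic series gives

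$$\|M_j(u)\|^2\le O(\ln n)\,R\lambda_R^2\le O(\ln n)\,(\tilde{\mathsf E}\|Pu^{\otimes j}\|^2)^2/R.$$

This proves the first claim.

Let $u'$ be $u$ in a second copy of the variables. The functional $\tilde{\mathsf E}\otimes\tilde{\mathsf E}$ is nonnegative on squares, since its moment matrix is a Kronecker product of positive semidefinite matrices. So (R1) applies to it. As $(\tilde{\mathsf E}\otimes\tilde{\mathsf E})\langle u,u'\rangle^{2s}=\|M_s(u)\|^2$, we have $|\langle u,u'\rangle|_*\le\omega(u)^2$. The second claim now follows from (R1) and

$$\tilde{\mathsf E}\,G(u_0,\dots,u_j)^{2s}\le\|G\|^{2s}\Big\|\tilde{\mathsf E}\bigotimes_tu_t^{\otimes2s}\Big\|
=\|G\|^{2s}\Big((\tilde{\mathsf E}\otimes\tilde{\mathsf E})\prod_t\langle u_t,u_t'\rangle^{2s}\Big)^{1/2}.\qquad\square$$

### A.4 An Inverse Theorem for Moments

Let $G$ have modes $0,\dots,j$, of dimensions $p_0,\dots,p_j$. Let $W$ be its Gram matrix in modes $1,\dots,j$ taken together, and put $N(G)=\mu(W)^{1/2}$. Taking $B_t=I/\sqrt{p_t}$ shows that

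$$\|G\|\le N(G)\prod_{t=1}^jp_t^{1/4}.\tag{5}$$

Restricting a mode $t\ge1$ to a subspace does not increase $N$. Lemma A.3 gives $[N(G^{\otimes k})]\le[N(G)]^k$.

**Lemma A.7** *For rational $\theta\in(0,1/2)$,*

$$|G(u_0,\dots,u_j)|_*\le\omega(u_0)\,[\|G\|]^{2\theta}[N(G)]^{1-2\theta}\prod_{t=1}^j\omega_\theta(u_t).$$

*Proof.* Fix $\gamma>0$. We prove the inequality with an extra factor $\prod_{t\ge1}[p_t]^{\gamma/2}$, successively for the positive values $\theta=1/2,\,1/2-\gamma,\,1/2-2\gamma,\dots$. Letting $\gamma\to0$ along values for which this list contains the desired $\theta$ proves the lemma. The case $\theta=1/2$ is Lemma A.6.

Suppose the claim holds at $\theta'=\theta+\gamma$. For pairs $(G,u)$ with $|G(u)|_*>0$, and for $0\le s\le j$, define

$$\Theta_s(G,u)=\frac{|G(u)|_*}{\omega(u_0)[\|G\|]^{2\theta}[N(G)]^{1-2\theta}\prod_{1\le t\le s}\omega_{\theta'}(u_t)[p_t]^\gamma\ \prod_{t>s}\omega_\theta(u_t)[p_t]^{\gamma/2}}.$$

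The denominator is positive by Lemma A.6, (4) and (5). The claim at $\theta'$, together with (5), gives $\Theta_j\le1$ for all pairs. We need $\Theta_0\le1$. It therefore suffices to show that if $\Theta_s\le1$ for all pairs, then $\Theta_{s-1}\le1$ for all pairs.

Fix $(G,u)$ and $\eta\in(0,1)$. Decompose $u_s$ using the dyadic projectors of the Gram matrix of $G$ in mode $s$. By (R3), one such projector $E$, of rank $\rho$, satisfies $|G(\dots,Eu_s,\dots)|_*\ge\eta|G(u)|_*$. Let $g$ be the gradient of $G(u)$ in mode $s$, projected by $E$. By (R2) and (4),

$$\eta|G(u)|_*\le|Eu_s|_*|g|_*\le[\rho]^{\theta+\gamma/2}\,\omega_\theta(u_s)\,\omega_{\theta'}(g).\tag{6}$$

Choose $k$ and a projector $P$, of rank $R$, with

$$|Pg^{\otimes k}|_*^2\ge\eta^k\,\omega_{\theta'}(g)^{2k}[R]^{\theta'}.$$

We may assume $P\preceq E^{\otimes k}$, by passing to the row space of $PE^{\otimes k}$.

Let $G'$ be $G^{\otimes k}$ with mode $s$ restricted to the range of $P$, so that this mode has dimension $R$. Put $u_s'=Pg^{\otimes k}$ and $u_t'=u_t^{\otimes k}$ for $t\ne s$. Then

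$$G'(u')=\|Pg^{\otimes k}\|^2,\qquad\|G'\|^2\le R\rho^{-k}\|G\|^{2k},\qquad[N(G')]\le[N(G)]^k,$$

where the middle bound uses (1). Insert these bounds and (4) into $\Theta_s(G',u')$. The powers of $[R]$ cancel, because $\theta'=\theta+\gamma$. We obtain

$$1\ge\Theta_s(G',u')^{1/k}\ge\Theta_{s-1}(G,u)\,\frac{\eta\,\omega_{\theta'}(g)[\rho]^\theta\,\omega_\theta(u_s)[p_s]^{\gamma/2}}{|G(u)|_*}\ge\eta^2\,\Theta_{s-1}(G,u).$$

The last step uses (6) and $\rho\le p_s$. Let $\eta\to1$. □

**Lemma A.8** *For every polynomial vector $u$, $\ \sup_j[\mu(M_j(u))]^{1/j}\ge\omega(u)^2$.*

*Proof.* Assume $\omega(u)>0$ and put $\varphi(\theta)=2\ln\omega_\theta(u)$. This function is finite and is a supremum of nonincreasing affine functions. Hence

$$\beta(\gamma)=\frac{\varphi(1/2-\gamma)-\varphi(1/2)}\gamma$$

has a finite limit $\beta\ge0$ as $\gamma\downarrow0$. Take a rational $\gamma\in(0,1/4)$ and set $\theta=1/2-\gamma$. Below, $o(1)$ refers to $\gamma\to0$.

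There are $j$ and a projector $Q$ with

$$[\operatorname{tr}(QM_j(u))]\,[\operatorname{rank}Q]^{-\theta}\ge e^{j(\varphi(\theta)-\gamma^2)}.$$

To see this, take nearly optimal $k$ and $P$ in the definition of $\omega_\theta(u)$, and nearly optimal $s$ in that of $|\cdot|_*$. Then use $j=2sk$ and $Q=P^{\otimes2s}$.

Let $\lambda_i$ be the decreasing eigenvalues of $M_j(u)$. Choose $R$ maximizing $R^{1-\theta}\lambda_R$, and now let $P$ project onto the first $R$ eigenvectors. Put $a=j^{-1}\ln[R\lambda_R]$ and $b=j^{-1}\ln[R]$. Since $\sum_{i\le q}\lambda_i\le R^{1-\theta}\lambda_R\,q^\theta/\theta$ for every $q$,

$$a-\theta b\ge\varphi(\theta)-\gamma^2.\tag{7}$$

Also $[R\lambda_R]\le|Pu^{\otimes j}|_*^2$, so $a-(\theta-\gamma)b\le\varphi(\theta-\gamma)$. Subtracting (7) gives

$$b\le2\beta(2\gamma)-\beta(\gamma)+\gamma=\beta+o(1).$$

Using (7) again,

$$j^{-1}\ln[\lambda_R]=a-b\ge\varphi(1/2)-\beta/2-o(1).\tag{8}$$

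Apply Lemma A.7 to $G(u_0,\dots,u_j)=\langle u_0,P(u_1\otimes\dots\otimes u_j)\rangle$, with $u_0=u^{\otimes j}$ and $u_t=u$ for $t\ge1$. Here $\|G\|^2=R$ and $N(G)^2=\mu(P)$. Thus

$$a\le\tfrac12\varphi(1/2)+\theta b+\gamma j^{-1}\ln[\mu(P)]+\tfrac12\varphi(\theta).$$

With (7), this gives $j^{-1}\ln[\mu(P)]\ge\beta(\gamma)/2-\gamma$. Finally, $M_j(u)\succeq\lambda_RP$, so $\mu(M_j(u))\ge\lambda_R\mu(P)$. Adding (8) yields

$$j^{-1}\ln[\mu(M_j(u))]\ge\varphi(1/2)-o(1).\qquad\square$$

**Lemma A.9** *If $u$ has dimension at most $n$ and degree at most $q_0$, then*

$$\sup_{\Pi\in\mathcal P(u)}|\Pi u|_*^2\,[\operatorname{rank}\Pi]^{-1/2}\ge\omega(u)^2.$$

*Proof.* Assume $\omega(u)>0$ and fix $\gamma>0$. By Lemma A.8, there is $j$ for which the $j$-linear form $X=M_j(u)$ has maximum $\sigma$ with $[\sigma]\ge e^{-\gamma j}\omega(u)^{2j}$. By Lemma A.6, $[\|X\|]\le\omega(u)^{2j}$. This $j$ is used in the construction of $\mathcal P(u)$ for all large $\nu$.

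In Lemma A.4 we have $[\kappa]=e^\delta$ and $[p]\le e^2$. The integer $b$ is constant on a set in the ultrafilter, and the second inequality of that lemma gives $b\le2\gamma j/\delta$. Since $X(w_1,\dots,w_j)=\tilde{\mathsf E}\prod_tu^{\mathrm T}w_tu$, the first inequality and (R1) give a listed matrix $w_t$ with

$$|u^{\mathrm T}w_tu|_*\ge e^{-\gamma-2\gamma/\delta}\,\omega(u)^2.$$

By (1), each of its parts $B^\pm$ is dominated by $\sum_\Pi(\operatorname{rank}\Pi)^{-1/2}\Pi$, summed over the dyadic projectors of that part. Apply (R2) and (R3), and let $\gamma\to0$. □

### A.5 Proof of Proposition A.5

*Proof.* Suppose the proposition fails. Then for every large $\nu$ there are an instance and a pseudo-expectation of degree $2\nu$ with $\tilde{\mathsf E}F>\nu\,\Gamma n^\epsilon S^*$. The substitutions do not change when $F$ is multiplied by a positive scalar, so we may assume $\|F\|=1$.

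The trivial tuple gives $S^*\ge n^{-d'/2}$, while $\tilde{\mathsf E}F\le n^{(r+1)/2}$. Hence $n\to\infty$, Section A.3 applies, and

$$|F|_*\ge e^\epsilon[\Gamma][S^*]>0.\tag{9}$$

Fix $\eta\in(0,1)$. We select a branch of the procedure and track

$$S_t=[S(G^t)],\qquad K_t=\frac{|G^t(v_1,\dots,v_t,z^{t+1},\dots,z^{r+1})|_*}{\omega(v_1)\cdots\omega(v_t)}.$$

Thus $K_0=|F|_*$. Our choices keep $K_t$ positive, and then $S_t>0$ by Lemma A.6. At step $t$, let $m$ be the dimension of the block and put $\alpha=|\langle z^t,g\rangle|_*$. Then

$$\frac{K_t}{K_{t-1}}=\frac{|\langle L_tv_t,g\rangle|_*}{\alpha\,\omega(v_t)}.$$

*Spherical block.* By (R2) and (4), $\alpha\le|g|_*\le[m]^{1/4}\omega(g)$. Lemma A.9 gives a branch with $|\langle L_tv_t,g\rangle|_*\ge\eta\,\omega(g)^2$. Since $\omega(v_t)\le\omega(g)$,

$$K_t\ge\eta\,[m]^{-1/4}K_{t-1}.\tag{10}$$

*Binary block.* We have $\langle z^t,g\rangle=\sum_l\langle Z_lz^t,A_l^{\mathrm T}g\rangle$. The binary constraints give $(z^t)^{\mathrm T}\Delta z^t=\operatorname{tr}\Delta$, so Lemma A.2 and (R2) imply $|Z_lz^t|_*\le[\rho_l]^{1/2}$. By (R3), we can choose $l$ so that, with $\rho=\rho_l$ and $h=A_l^{\mathrm T}g$,

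$$|h|_*\ge\eta\,\alpha\,[\rho]^{-1/2}.\tag{11}$$

Consider the quantity

$$\zeta=\frac{K_tS_t^{-2/3}}{K_{t-1}S_{t-1}^{-2/3}}.$$

For choice (a), Lemma A.2 and (3) give $S_t\le[m/\rho]^{1/2}S_{t-1}$. Therefore

$$\zeta_a\ge\frac{|h|_*^2}{\alpha\,\omega(h)}\,[\rho/m]^{1/3}.$$

For choice (b), Lemma A.9 gives $\Pi\in\mathcal P(h)$, of rank $R$, with $|\Pi h|_*^2\ge\eta\,\omega(h)^2[R]^{1/2}$. Here $\omega(\Pi h)\le\omega(h)$. Lemma A.2 and (3) give $S_t\le[Rm/\rho^2]^{1/2}S_{t-1}$. Therefore

$$\zeta_b\ge\frac{\eta\,\omega(h)}\alpha\,[R]^{1/6}\,[\rho^2/m]^{1/3}.$$

Multiplying, and using (11) and $R\ge1$, we find

$$\zeta_a\zeta_b\ge\eta\,\alpha^{-2}|h|_*^2\,[\rho]\,[m]^{-2/3}\ge\eta^3[m]^{-2/3}.$$

So one of the two choices satisfies

$$K_tS_t^{-2/3}\ge\eta^2[m]^{-1/3}K_{t-1}S_{t-1}^{-2/3}.\tag{12}$$

*Last block.* Omit the zero slices of $G^r$. Divide slice $i$ by $\|G_i^r\|^{1/2}$, and multiply the variable $z_i^{r+1}$ by the same number. The new tensor has squared norm $S(G^r)$, and so does the new last vector, modulo the binary constraints. Lemma A.6 and (4) give $K_r\le S_r$.

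Combining this with (10) for $t\le d'$ and (12) for $d'<t\le r$, we obtain

$$|F|_*=K_0\le\eta^{-2r}[\Gamma]\,S_{d'}^{2/3}S_r^{1/3}\le\eta^{-2r}[\Gamma][S^*].$$

For $\eta$ close to one, this contradicts (9). □

### A.6 Proofs of Theorems 3.1, 3.2 and 3.4

*Proof.* Use Proposition A.5 with $\epsilon/2$ in place of $\epsilon$. Lemma A.1 shows that $S^*=O((\ln2n)^{r/2})\,v_{\max}$. Taking an optimal pseudo-expectation and, say, $\delta=1$, we get $v_D=O(\Gamma n^\epsilon)\,v_{\max}$. Solving the relaxation and dividing by this bound gives the estimate. The list is not computed for this purpose, so the running time is polynomial.

To find a solution, use the given $\delta$ and a pseudo-expectation with $\tilde{\mathsf E}F\ge v_D/2\ge v_{\max}/2$. Compute the list, and apply Lemma A.1 to a tuple attaining $S^*$. The resulting value is $\Omega(\Gamma^{-1}n^{-\epsilon})\,v_{\max}$.

This proves Theorem 3.4. The case $d'=0$ gives Theorems 3.1 and 3.2. □

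### A.7 Proofs of Theorems 3.3 and 3.5

*Proof.* Reduce $p$ modulo $x_i^2=1$ and remove its constant term. Then $p$ has mean zero on the cube, so its range lies between $B$ and $2B$, where $B=\max_{\mathbb B^n}|p|$. Since $p$ is square-free, $|p|\le B$ on $[-1,1]^n$.

Let $f_k$ be the homogeneous parts of $p$. They are the coefficients of the univariate polynomial $s\mapsto p(sx)$, so interpolation gives $|f_k|=O(B)$ on $[-1,1]^n$. Let $F$ be the symmetric $d$-linear form of $\bar f(x,x_0)=\sum_kf_k(x)x_0^{d-k}$. The polarization identity

$$d!\,F(\bar x^1,\dots,\bar x^d)=\mathsf E\Big[\xi_1\cdots\xi_d\,\bar f\Big(\sum_k\xi_k\bar x^k\Big)\Big],$$

with independent uniform signs $\xi_k$, gives $v_{\max}(T)=O(B)$. Clearly $v_{\max}(T)\ge B$. Theorem 3.1 therefore estimates the range. For a form of odd degree the range is $2v_{\max}(H)$, so both estimation claims follow.

For the solutions, we use the reductions in the proofs of [8, Theorems 3.2 and 3.14]. Both start from a solution of ratio $\tau$ to the associated instance of $(T)$ and run in randomized polynomial time. The first gives ratio $d!d^{-d}\tau$ for a square-free form of odd degree. The second gives relative ratio $c_d\tau$ for $(P)$, where $c_d>0$ depends only on $d$. Theorem 3.2 supplies the required solution with $\tau=\Omega(n^{-(d-1)/3-\epsilon})$. □
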